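# A one-inequality proof of the Count Sketch theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Charikar, Chen and Farach-Colton that a Count Sketch with a heap finds the approximately most frequent $k$ items of a data stream in one pass. The assumptions are theirs: the stream is insertion-only and fixed in advance, the hash functions are pairwise independent, and the sketch is sized using the stream's length and frequency distribution. We recover their space bound and both of their output guarantees. The probabilistic argument consists of one expectation and one application of Markov's inequality. It needs no Chebyshev or Chernoff bound, no conditioning, and no counting of sets of rows. The heap is analyzed in full.

*Keywords:* Frequent items; Streaming algorithm; Count Sketch

## 1. Introduction

The Count Sketch of Charikar, Chen and Farach-Colton [3] is a standard tool for finding frequent items in a stream that is too long to store. Its usual analysis has several layers. One bounds the probabilities of two or three bad events in a single row, combines them, amplifies across the rows, and takes a union bound over all estimates. We show that only one bad event is needed: that a certain explicit random variable is much larger than its mean.

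We first fix notation. Let $S=q_1,\dots,q_n$ be a stream, chosen independently of the algorithm's random bits. For the analysis, name its distinct items $1,\dots,m$ so that their frequencies satisfy $n_1\ge\dots\ge n_m\ge 1$. The problem is the following.

**ApproxTop**$(S,k,\varepsilon)$

*Given:* The stream $S$, an integer $1\le k\le m$, and $\varepsilon>0$.

*Output:* $k$ distinct items, each of frequency greater than $(1-\varepsilon)n_k$.

The main theorem of [3] says that the Count Sketch algorithm, with suitable dimensions, solves this problem with probability at least $1-\delta$ using

$$O\left(\Big(k+\frac{\sum_{j>k}n_j^2}{(\varepsilon n_k)^2}\Big)\log\frac n\delta\right)$$

words. The output also contains every item of frequency at least $(1+\varepsilon)n_k$. We prove both statements for the same algorithm, under the same assumptions on the hash functions. Our contribution is the proof; the asymptotic bound is unchanged.

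Section 2 reviews earlier proofs and the ideas we borrow. Section 3 describes the algorithm. Section 4 proves the theorem, and Section 4.1 compares the proofs step by step. Section 5 concludes.

## 2. Background

The proof in [3] uses three events per row: the queried item avoids the $k$ most frequent items, its bucket has small variance, and the signed sum in the bucket is small relative to that variance. A Chernoff bound then handles the median. Separating the top $k$ items from the rest is their idea, and we keep it. The cancellation by random signs comes from Alon, Matias and Szegedy [1].

Later papers contain shortcuts. Minton and Price [8], who prove sharper bounds for fully random hash functions, split a row's error directly into a head sum and a tail sum. Larsen, Pagh and Tětek [6, Lemma 2] compute a row's second moment over buckets and signs together. In the proof of their Theorem 5 they also control the median by a union bound over sets of rows, in place of a Chernoff bound. Combining these shortcuts gives the simplest earlier proof that we know, and we use it as our baseline.

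Applying Markov's inequality to a product of independent factors is the classical idea behind Chernoff bounds. Har-Peled [5] gives a particularly bare version for coin flips, and Catoni [2] uses products of quadratic polynomials for mean estimation. The observation that the smallest stored count never decreases is familiar from the Space-Saving algorithm of Metwally, Agrawal and El Abbadi [7].

What we add is a quadratic quantity that covers both kinds of error in a row and can be multiplied across rows as it stands. We have not seen the theorem proved this way.

## 3. The Count Sketch algorithm

### 3.1. Intuition

Each row of the sketch estimates an item's count, with noise from the other items in the same bucket. We charge the row one unit for each top-$k$ item that collides with the queried item, plus the square of the remaining noise, measured in units of the permitted error. A row charged less than one unit is accurate, and the expected charge is small.

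Now give a row with charge $U$ the weight $1+3U$. Every weight is at least $1$, and an inaccurate row has weight at least $4$. If the median of $t$ rows is inaccurate, the weights therefore multiply to at least $2^t$. But their expected product will be at most $(3/2)^t$.

### 3.2. The algorithm

The sketch is a $t\times b$ array $C$ of counters, initially zero. Row $i$ has a bucket function $h_i$ with values in $\{1,\dots,b\}$ and a sign function $s_i$ with values in $\{-1,+1\}$. These $2t$ functions are mutually independent. For distinct items $j,j'$ we require

$$\Pr[h_i(j)=h_i(j')]\le 1/b,\qquad \mathbf E[s_i(j)s_i(j')]=0. \tag{1}$$

The pairwise independent functions of [3] satisfy (1). Standard families satisfying (1) take $O(1)$ words per function [4], where a word holds an item or a counter. The sketch has two operations.

- $\mathrm{Add}(C,q)$: for every $i$, add $s_i(q)$ to $C[i,h_i(q)]$.
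- $\mathrm{Estimate}(C,q)$: return the median of the $t$ *row estimates* $s_i(q)\,C[i,h_i(q)]$. For even $t$, any value between the two middle ones will do.

The algorithm also keeps a heap of items with counts, initially empty. When an item $q$ arrives, it does the following.

1. Call $\mathrm{Add}(C,q)$.
2. If $q$ is in the heap, add $1$ to its count. Otherwise insert $q$ with count $\mathrm{Estimate}(C,q)$ and, if the heap now has $k+1$ items, drop one of smallest count.

The output is the set of items in the final heap. Breaking ties against the newcomer gives exactly the rule of [3], since rejecting an item is the same as inserting it and dropping it at once. Our proof allows any tie-breaking.

## 4. Analysis

Let $0<\delta<1$, put

$$\lambda=\frac{\varepsilon n_k}{2},\qquad T=\sum_{j>k}n_j^2,$$

and take integers

$$b\ge 6\Big(k+\frac{T}{\lambda^2}\Big),\qquad t\ge\log_{4/3}\frac n\delta. \tag{2}$$

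By an *estimate at position $\ell$* we mean an estimate for $q_\ell$, read just after $\mathrm{Add}(C,q_\ell)$, whether or not the algorithm asks for it. It is *accurate* if it differs by less than $\lambda$ from the number of occurrences of $q_\ell$ among $q_1,\dots,q_\ell$.

Fix a row $i$ and a position $\ell$. Write $q=q_\ell$, and let $x_j\le n_j$ be the number of occurrences of item $j$ up to position $\ell$. Define

$$Z_j=\begin{cases}s_i(j)s_i(q)&\text{if } j\ne q\text{ and }h_i(j)=h_i(q),\\ 0&\text{otherwise.}\end{cases}$$

The row estimate is $x_q+\sum_j x_jZ_j$. Its *charge* is

$$U_{i,\ell}=\sum_{j\le k}Z_j^2+\Big(\frac1\lambda\sum_{j>k}x_jZ_j\Big)^2 .$$

**Lemma 1.** *If $U_{i,\ell}<1$, then the estimate of row $i$ at position $\ell$ is accurate. Moreover, $\mathbf E[U_{i,\ell}]\le 1/6$.*

**Proof.** If $U_{i,\ell}<1$, the integers $Z_1,\dots,Z_k$ all vanish. The error is then $\sum_{j>k}x_jZ_j$, which is less than $\lambda$ in absolute value.

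For $j\ne j'$, the product $Z_jZ_{j'}$ is $s_i(j)s_i(j')$ times a function of $h_i$ alone, because $s_i(q)^2=1$. So (1) gives $\mathbf E[Z_jZ_{j'}]=0$, and it also gives $\mathbf E[Z_j^2]\le 1/b$. Expanding the square,

$$\mathbf E[U_{i,\ell}]\le\frac1b\Big(k+\frac1{\lambda^2}\sum_{j>k}x_j^2\Big)\le\frac1b\Big(k+\frac T{\lambda^2}\Big)\le\frac16. \qquad\square$$

**Lemma 2.** *With probability at least $1-\delta$, the median estimate is accurate at every position.*

**Proof.** Let

$$\Phi=\sum_{\ell=1}^n\ \prod_{i=1}^t\,(1+3U_{i,\ell}).$$

The rows are independent, so $\mathbf E[\Phi]\le n(3/2)^t\le\delta\,2^t$. By Markov's inequality, $\Phi<2^t$ with probability at least $1-\delta$.

In that case each of the $n$ products is below $4^{t/2}$. All factors are at least $1$, so fewer than half the factors of any product reach $4$. Thus at every position more than half the rows have charge below $1$. Their estimates are accurate, and hence so is the median. $\square$

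The rest of the proof is deterministic.

**Lemma 3.** *If the median estimate is accurate at every position, then $n_p>n_q-2\lambda$ whenever item $p$ is in the output and item $q$ is not.*

**Proof.** Every item $j$ is inserted at least once. Let $c_j$ be the last count it holds. At its last insertion, $j$ received an accurate estimate. Each later occurrence of $j$ found it in the heap and added $1$ to its count, leaving the error unchanged. Hence $|c_j-n_j|<\lambda$.

When $q$ was last dropped, it left behind $k$ counts, all at least $c_q$. This property persists, both when a count is incremented and when an item is inserted and the smallest of the $k+1$ counts is dropped. Hence $c_p\ge c_q$, and

$$n_p>c_p-\lambda\ge c_q-\lambda>n_q-2\lambda. \qquad\square$$

**Theorem 1.** *Fix a stream $S$, an integer $1\le k\le m$, and reals $\varepsilon>0$ and $0<\delta<1$. Run the Count Sketch algorithm with mutually independent hash functions satisfying (1) and dimensions satisfying (2). With probability at least $1-\delta$, it solves* ApproxTop$(S,k,\varepsilon)$ *and outputs every item of frequency at least $(1+\varepsilon)n_k$. For the smallest $b$ and $t$ allowed by (2), we have $t=\Theta(\log(n/\delta))$, and the space in words is*

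$$O\left(k\log\frac n\delta+\frac{\sum_{j>k}n_j^2}{(\varepsilon n_k)^2}\log\frac n\delta\right).$$

(As usual, logarithms in asymptotic bounds are taken to be at least $1$.)

**Proof.** Since $m\ge k$, the output $H$ has exactly $k$ items. By Lemma 2, the conclusion of Lemma 3 holds with probability at least $1-\delta$; assume that it does. If $H=\{1,\dots,k\}$, both guarantees are immediate. Otherwise $H$ omits some $q^*\le k$ and contains some $p^*>k$. Since $2\lambda=\varepsilon n_k$, every $p\in H$ and every $q\notin H$ satisfy

$$n_p>n_{q^*}-\varepsilon n_k\ge(1-\varepsilon)n_k,\qquad n_q<n_{p^*}+\varepsilon n_k\le(1+\varepsilon)n_k .$$

The counters, hash functions and heap occupy $O(tb+t+k)$ words, which gives the space bound. $\square$

### 4.1. Comparison with earlier proofs

Nothing is lost in the width of the sketch. Lemma 5 of [3] requires $b\ge\max\{8k,\ 256\,T/(\varepsilon n_k)^2\}$, while (2) requires $b\ge 6k+24\,T/(\varepsilon n_k)^2$. The first condition implies the second, because $6/8+24/256<1$.

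Table 1 lists the probabilistic steps of the original proof, the baseline of Section 2, and our proof. All three also compute a second moment and use the independence of the rows.

**Table 1.** How each proof handles each task.

| Task | Original [3] | Baseline, from [6,8] | This paper |
|---|---|---|---|
| Collisions with the top $k$ | Union bound | Union bound | Term of $U$ |
| Noise from the other items | Markov over buckets, then over signs | Chebyshev | Term of $U$ |
| Accuracy of one row | Union of three events | Union of two events | No separate bound |
| Accuracy of the median | Chernoff bound | Union over sets of rows | No separate bound |
| All $n$ positions | Union bound | Union bound | Markov, applied to $\Phi$ |

The earlier proofs convert moments into failure probabilities within each row, and must then combine those probabilities. We add and multiply the underlying random variables and convert only once, at the end. In particular, we never bound the probability that a given row or a given median is wrong. The ingredients are classical, and the simplification lies in removing these intermediate steps.

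Lemma 3 is not an extra cost of this approach. The heap compares counts that were created at different times, so any proof for this algorithm must relate them to the final frequencies. That step is left implicit in [3].

## 5. Conclusions

The Count Sketch theorem follows from the mean of a single random variable and a deterministic fact about the heap. Apart from independence of the rows, the proof uses only three properties of the hashing: the noise coefficients $Z_j$ are integers, they are orthogonal, and their second moments are at most $1/b$. Integrality handles the frequent items, orthogonality handles the rest, and the second-moment bound makes the expected charge of both small.

## References

[1] N. Alon, Y. Matias, M. Szegedy, The space complexity of approximating the frequency moments, J. Comput. System Sci. 58 (1) (1999) 137–147.

[2] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. H. Poincaré Probab. Statist. 48 (4) (2012) 1148–1185.

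[3] M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, Theoret. Comput. Sci. 312 (2004) 3–15.

[4] J.L. Carter, M.N. Wegman, Universal classes of hash functions, J. Comput. System Sci. 18 (2) (1979) 143–154.

[5] S. Har-Peled, An easy proof of a weak version of Chernoff inequality, arXiv:2507.02759, 2025.

[6] K.G. Larsen, R. Pagh, J. Tětek, CountSketches, feature hashing and the median of three, arXiv:2102.02193, 2021.

[7] A. Metwally, D. Agrawal, A. El Abbadi, Efficient computation of frequent and top-$k$ elements in data streams, in: Proc. 10th Internat. Conf. on Database Theory, 2005.

[8] G.T. Minton, E. Price, Improved concentration bounds for Count-Sketch, in: Proc. 25th ACM-SIAM Symp. on Discrete Algorithms, 2014; arXiv:1207.5200.
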